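\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.15in]{geometry}

\theoremstyle{definition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\qe{q_{\mathrm{end}}}

\begin{document}

\title{Optimal Sequential Persuasion of a Conservative Bayesian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender runs a finite sequence of experiments. After each one, the receiver mixes their previous belief, with weight $\alpha$, and the Bayesian posterior. Azrieli and Das showed that the sender can gain from the extra rounds and left the optimal payoff open. For two states and a sender with state-independent preferences, we find this payoff in every two-action environment, and in every linear environment in which the sender's preferred state has prior at most $1/2$. With many states, the sender can steer the receiver's belief about a fixed partition to any state-contingent target, with probability one, up to an error controlled by the $\ell^{1/(1-\alpha)}$ norm of the prior. This order is sharp in the worst case over targets. As a consequence, in linear and Crawford--Sobel environments the sender's payoff tends to the first-best as the prior approaches an atomless distribution on a fixed compact interval.

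\vspace{4mm}
\noindent Keywords: Bayesian persuasion, conservative updating, sequential persuasion.
\end{abstract}

\section{Introduction}

In the persuasion model of \citet{KG}, a sequence of experiments is worth no more than a single one. \citet{AD}, henceforth AD, show that this changes when the receiver distorts Bayesian posteriors in the manner of \citet{dCZ}. Their first main result covers updating rules that keep beliefs interior and satisfy a learning condition. For such a rule, the sender strictly gains from sequential persuasion in every two-action environment exactly when the rule satisfies a weak form of Bayes plausibility. They also obtain strict gains under linear and Crawford--Sobel preferences.

These results give the sign of the gain but not its size. AD leave the optimal payoff open even for two states and their leading rule, conservative Bayesianism, under which the new belief puts weight $\alpha$ on the old belief and $1-\alpha$ on the Bayesian posterior. They place the optimum between $1/3$ and $0.625$ in their Prosecutor--Judge example, and between $0.635$ and $0.75$ in their linear example. From the upper bounds they conclude that the sender's first-best is typically out of reach.

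In this paper we determine how much the sender can get. We treat fewer updating rules than AD do, and for these rules we replace their strict inequalities by exact values and sharp rates.

Proposition \ref{prop-two} gives the optimal payoff against a conservative Bayesian in every two-action environment with two states. If the prior is $\mu_0$ and the receiver takes the desired action at beliefs above $t$, the best probability of that action is
$$\mu_0+(1-\mu_0)\frac{\Phi_\alpha(\mu_0)}{\Phi_\alpha(t)},$$
where $\Phi_\alpha$ is an explicit power series. In the Prosecutor--Judge example this is approximately $0.408$. Proposition \ref{prop-linear} solves the two-state linear environment for every $\alpha$, provided that the sender's preferred state has prior at most $1/2$. The value of AD's linear example is $1-\frac12\ln2\approx0.653$.

With many states the limits on persuasion can disappear. Proposition \ref{prop-sure} shows that in a two-action environment the sender obtains the desired action with probability one if the prior on the unfavorable states is sufficiently spread out. Proposition \ref{prop-steer} makes no assumption on payoffs. It shows that the receiver's belief about a fixed partition can be steered to any state-contingent target, with a worst-case error of exact order $\|\mu_0\|_{1/(1-\alpha)}$. For a uniform prior on $K$ states this is $K^{-\alpha}$. The constructions behind these two results also work when the weight on the old belief varies, as long as it is at least $\alpha$ and the learning condition holds.

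The two sets of results rest on different forces. With two states the sender should use many weak tests that only the unfavorable state can fail. Passing moves the receiver up a little, and failing, although conclusive, moves them down only part of the way. With many states the sender can identify the true state while the receiver still considers it unlikely. Almost all of the receiver's probability then lies on states known to be false, and the sender chooses which of them to refute.

\subsection{Related literature}

The model and the question are due to AD. The experiment in our Lemma \ref{lem-steer} is taken from the proof of their Lemma 2, and the strategy that gives their lower bound of $0.635$ begins with a test of the kind that we repeat. \citet{Kob} and \citet[Section 4.2.3]{YY} characterize, under regularity conditions, the rules for which extra rounds are irrelevant in all environments. The key property is the divisibility of \citet{Cripps}, which conservative Bayesianism violates. Those characterizations do not give the sender's value under conservative updating. \citet{Pan} study the same bias when its strength is unknown and the prior is restored after each interaction.

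Complete manipulation is known for other biases. \citet{LMR} obtain it under correlation neglect. \citet[Section 5.1]{Kob} observes that uninformative signals alone can bring a judge with base-rate neglect arbitrarily close to the conviction threshold. Our receiver treats correlation correctly, ignores uninformative signals and never overreacts.

Several of our tools are standard. The upper bounds for two states use the supermartingale verification method of \citet{DS}, and the first of them extends the inequality of \citet{Ville} for likelihood ratios. Reweighting between the beliefs of the two players follows \citet{AC}. Our tests approximate Poisson signals, which are common in dynamic persuasion \citep[e.g.,][]{CKM}. The comparison of an underreacting belief with a likelihood, used in Lemma \ref{lem-lik}, is familiar from \citet{ENS} and \citet{Massari}. The log-concavity step in Lemma \ref{lem-phi} is a power-series form of a result usually credited to \citet{Hoggar}. We prove all the statements that we use.

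\section{The model}

\subsection{Environment}

A sender S and a receiver R share a full-support prior $\mu_0$ on a finite set $\Omega$. Their utilities are $v(\omega,a)$ and $u(\omega,a)$. At the end of the game R takes an action $\hat a(q)$ that is optimal for their belief $q\in\Delta(\Omega)$, breaking ties in favor of S. An experiment $\sigma$ assigns to each state a distribution $\sigma(\cdot|\omega)$ over finitely many signals.

\subsection{Biased updating}

If R holds a full-support belief $q$ and a signal leads from $q$ to the Bayesian posterior $\nu$, then R's new belief is $D(q,\nu)$. Throughout,
$$\alpha\in(0,1),\qquad \beta=1-\alpha,\qquad \gamma=1/\beta .$$
R is a \emph{conservative Bayesian} if $D$ is
$$D_\alpha(q,\nu)=\alpha q+\beta\nu .$$
Some results hold for a larger class.

\begin{definition}
The bias $D$ is \textbf{$\alpha$-conservative} if $D(q,\nu)=q+b(q,\nu)(\nu-q)$ for some function $b$ with values in $[0,\beta]$. It satisfies \textbf{eventual learning} if, for all $\nu$ and all full-support $q_0$, the sequence $q_{n+1}=D(q_n,\nu)$ converges to $\nu$.
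\end{definition}

The rule $D_\alpha$ has both properties. Under any $\alpha$-conservative bias, R's belief keeps full support.

\subsection{Sequential persuasion}

A strategy specifies, after each history of signals, either an experiment or the decision to stop. It must stop within a bounded number of rounds. R applies $D$ after every signal, using their current belief as the prior. We write $\qe$ for the final belief, and $\PP_\omega$ and $\EE_\omega$ for probability and expectation in state $\omega$. The \emph{sequential value} is
$$V^*=\sup\ \sum_{\omega}\mu_0(\omega)\,\EE_\omega\big[v(\omega,\hat a(\qe))\big],$$
where the supremum is over all strategies.

When $\Omega=\{0,1\}$, we identify a belief with the probability $q$ of state $1$ and write $o(q)=q/(1-q)$ for its odds. The \emph{$\epsilon$-test} is the experiment that always returns ``pass'' in state $1$, and returns ``fail'' with probability $\epsilon$ in state $0$.

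\section{Two actions}

We use the class of environments in Proposition 1 of AD.

\begin{definition}
In a \textbf{2-action environment} the actions are $a$ and $a'$, and S gets $1$ from $a$ and $0$ from $a'$ in every state. R chooses $a'$ at the prior and $a$ at some full-support belief.
\end{definition}

With two states, we label them so that R chooses $a$ exactly when $q\ge t$, where $\mu_0<t<1$. Against a Bayesian, S can induce $a$ in state $0$ with probability at most $o(\mu_0)/o(t)$. The following function takes the place of the odds.

\begin{definition}
The \textbf{conservative odds} of $q\in[0,1)$ are
$$\Phi_\alpha(q)=\sum_{n\ge1}c_nq^n,\qquad c_1=1,\qquad c_n=\prod_{j=2}^n\left(1-\frac{\alpha+\alpha^2+\dots+\alpha^{j-1}}{j-1}\right)^{-1}.$$
\end{definition}

Setting $\alpha=0$ gives the usual odds.

\begin{proposition}\label{prop-two}
Suppose that $D=D_\alpha$. In every 2-action environment with two states,
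\begin{equation}\label{eq-two}
V^*=\mu_0+(1-\mu_0)\frac{\Phi_\alpha(\mu_0)}{\Phi_\alpha(t)} .
\end{equation}
The value is approached by repeating the $\epsilon$-test with small $\epsilon$, and no strategy attains it. It is strictly decreasing in $\alpha$ and strictly below the Bayesian value $\mu_0/t$.
\end{proposition}

The main step is to show that $\Phi_\alpha(q)$ is a supermartingale in state $0$ under every strategy. Weak tests make it almost a martingale. They also lose nothing in state $1$, where every test is passed.

\begin{example}\label{ex-judge}
In the Prosecutor--Judge example of AD, state $1$ is guilt, $\mu_0=1/4$, $t=1/2$ and $\alpha=1/2$. Here $\Phi_\alpha(q)=q+2q^2+\frac{16}{5}q^3+\cdots$, with $\Phi_\alpha(1/4)\approx0.4509$ and $\Phi_\alpha(1/2)\approx2.1405$. Thus $V^*\approx0.408$. One round of persuasion yields $1/3$, and a Bayesian judge would convict with probability $1/2$. \hfill\qed
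\end{example}

\section{Linear preferences}

After normalization, the linear environments of AD with two states take the following form.

\begin{definition}
In the \textbf{two-state linear environment}, $\Omega=\{0,1\}$, $\hat a(q)=q$ and $v(\omega,a)=a$.
\end{definition}

One round of persuasion gives S exactly $\mu_0$. With more rounds there is a conflict that was absent from the previous section. S wants to send information in state $1$, while in state $0$ any information lowers R's expected belief.

\begin{proposition}\label{prop-linear}
Suppose that $D=D_\alpha$ and $\mu_0\le1/2$. In the two-state linear environment,
\begin{equation}\label{eq-linear}
V^*=\mu_0+\mu_0\int_{\mu_0}^1\left[1-\left(\frac{o(\mu_0)}{o(y)}\right)^{\alpha/(1-\alpha)}\right]dy .
\end{equation}
The value is approached by repeating the $\epsilon$-test, for small $\epsilon$ and many rounds, and stopping at the first failure.
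\end{proposition}

\begin{example}
AD ask for the optimum when $\mu_0=\alpha=1/2$. The integrand is then $2-1/y$, so $V^*=1-\frac12\ln2\approx0.653$. \hfill\qed
\end{example}

\section{Many states}

We begin with an experiment that affects only part of R's belief. Let $q$ be the current belief, let $J\subseteq\Omega$, and let $\sigma$ be an experiment on $J$. To \emph{confine} $\sigma$ to $J$, let every state outside $J$ send signal $x$ with probability $\sum_{i\in J}q(i)\sigma(x|i)/q(J)$. The Bayesian posterior then agrees with $q$ outside $J$. Under an $\alpha$-conservative bias the same is true of R's new belief, so the total mass of $J$ is also unchanged.

\begin{example}\label{ex-sure}
In Example \ref{ex-judge}, split innocence into $16$ equally likely states with identical payoffs. The one-round value is still $1/3$.

Let $J$ be the set of innocent states that are consistent with the signals so far. S divides $J$ into two halves and runs the experiment that reports the correct half, confined to $J$. The reported half ends up with mass $\frac34q(J)$, and the probability of guilt remains $1/4$. After four rounds one innocent state $\omega$ is left, and R gives it probability $(3/4)^5=243/1024$.

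S now announces five times whether the state is either guilt or $\omega$. The answer is always yes. Each announcement moves R's probability of guilt halfway to $256/499$, so it ends above $0.504$. The judge convicts with probability one after nine rounds. \hfill\qed
\end{example}

What matters in general is the following measure of concentration. For $B\subseteq\Omega$, let
$$\|\mu_0\|_{\gamma,B}=\Big(\sum_{\omega\in B}\mu_0(\omega)^\gamma\Big)^{1/\gamma},\qquad \|\mu_0\|_\gamma=\|\mu_0\|_{\gamma,\Omega}.$$
If $\delta$ is the largest atom of $\mu_0$, then $\delta\le\|\mu_0\|_\gamma\le\delta^\alpha$, and the upper bound is an equality for uniform priors. We use the constant $C_\alpha=4\lceil72\gamma\rceil^2$, which we have not optimized.

In a 2-action environment, let $\xi(\omega)=u(\omega,a)-u(\omega,a')$, scaled so that $\max_\omega|\xi(\omega)|=1$. Let $B=\{\omega:\xi(\omega)<0\}$ be the set of unfavorable states, and let $G=\sum_{\omega\notin B}\mu_0(\omega)\xi(\omega)$.

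\begin{proposition}\label{prop-sure}
Consider a 2-action environment with any finite number of states.\\
(i) Suppose that $D$ is $\alpha$-conservative and satisfies eventual learning. If $C_\alpha\|\mu_0\|_{\gamma,B}\le G$, then some strategy induces $a$ with probability one.\\
(ii) If $D=D_\alpha$, then every strategy satisfies
$$\sum_{\omega\in B}\big(\mu_0(\omega)|\xi(\omega)|\big)^\gamma\,\PP_\omega\big(\hat a(\qe)=a\big)\le G .$$
\end{proposition}

Part (ii) becomes the Bayesian obedience constraint at $\gamma=1$. It shows that $V^*=1$ requires $\|\mu_0\|_{\gamma,B}\le G^\beta/\min_B|\xi|$, so the same norm appears in the necessary and in the sufficient condition.

We now drop all assumptions on payoffs. Fix a partition $\mathcal P$ of $\Omega$ into $n$ cells. A \emph{target} specifies a distribution $\pi_\omega\in\Delta(\mathcal P)$ for each state $\omega$. Let $d(q,\pi)$ be the total variation distance between $\pi$ and the distribution that $q$ induces on $\mathcal P$.

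\begin{proposition}\label{prop-steer}
Fix a target, and let $\underline m>0$ be a lower bound on the prior of every cell to which some $\pi_\omega$ gives positive probability.\\
(i) Suppose that $D$ is $\alpha$-conservative and satisfies eventual learning. There is a strategy under which, in every state $\omega$ and with probability one,
$$d(\qe,\pi_\omega)\le\frac{nC_\alpha}{\underline m}\,\|\mu_0\|_\gamma .$$
(ii) Suppose that $D=D_\alpha$ and that each $\pi_\omega$ gives probability zero to the cell of $\omega$. For every strategy there is a state $\omega$ with
$$\EE_\omega\big[d(\qe,\pi_\omega)\big]\ge\frac1n\,\|\mu_0\|_\gamma .$$
\end{proposition}

Suppose that $D=D_\alpha$ and that $n\ge2$ and the cell probabilities are held fixed. Then all targets can be approached along a sequence of priors if and only if the largest atom tends to zero.

Duplicated states are not needed for this. The next result applies to fine discretizations of the usual continuous models.

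\begin{corollary}\label{cor-fb}
Let $\mu$ be a probability measure on $\RR^k$ with compact support, and let $Y$ be the convex hull of its support. Let $\mu_0^j$ be finitely supported priors on $Y$ that converge weakly to $\mu$ and whose largest atoms tend to zero. Suppose that R's action is the mean of their belief and that $v$ is continuous on $Y\times Y$. Suppose also that for each $j$ the bias is $\alpha$-conservative, with $\alpha$ independent of $j$, and satisfies eventual learning. Then the sequential values converge to the first-best payoff
$$\int\max_{a\in Y}v(\omega,a)\,d\mu(\omega).$$
\end{corollary}

For instance, take $D=D_\alpha$ and the uniform prior on a fine grid in $[0,1]$. With $v(\omega,a)=a$, one round yields about $1/2$, while $V^*\to1$. With the Crawford--Sobel payoff $v(\omega,a)=-(a-\omega-b)^2$ and $0<b\le1$, one round yields at most $-b^2$, because the expected action equals the expected state. In contrast, $V^*\to-b^3/3$.

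\section{Discussion}

\subsection{The sender's first-best}

With two states, a conservative receiver is harder to persuade than a Bayesian in every 2-action environment (Proposition \ref{prop-two}). Example \ref{ex-sure} shows that payoff-irrelevant detail can reverse this comparison. The limits that AD establish in their two-state examples therefore depend on the coarseness of the state space. Three states can already be enough for the first-best. If innocence is split in two and the threshold is $t=0.3$, the argument of Example \ref{ex-sure} drives the belief in guilt toward $4/13>t$ with certainty.

\subsection{What remains open}

We do not know the value of the two-state linear environment for $\mu_0>1/2$. Our upper bound uses the concavity of the log-odds on $(0,1/2]$. With three or more states we do not have a general formula for the value, and the two conditions in Proposition \ref{prop-sure} depend differently on $G$. Our results also do not cover the other biases to which the qualitative results of AD apply.

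\appendix
\section{Proofs}

Suppose that R holds belief $q$ and that experiment $\sigma$ is used. Let $m_x=\sum_\omega q(\omega)\sigma(x|\omega)$, discard signals with $m_x=0$, and let $\nu_x$ be the Bayesian posterior computed from $q$. Then
\begin{equation}\label{eq-basic}
\sum_xm_x=1,\qquad\sum_xm_x\nu_x=q,\qquad\sigma(x|\omega)=m_x\frac{\nu_x(\omega)}{q(\omega)} .
\end{equation}

For two states and $D=D_\alpha$, write $q_\nu=\alpha q+\beta\nu$. If $f$ is differentiable, the tangent to $\nu\mapsto(1-\nu)f(q_\nu)$ at $\nu=q$ is
$$T_f(\nu)=(1-\nu)f(q)+\beta(1-q)f'(q)(\nu-q).$$
Since $T_f$ is affine, (\ref{eq-basic}) gives
\begin{equation}\label{eq-tangent}
\sum_xm_xT_f(\nu_x)=(1-q)f(q).
\end{equation}

A failed $\epsilon$-test moves R to $\alpha q$. A passed test moves R to $q^+=q+\beta q(1-q)\epsilon'$, where $\epsilon'=\epsilon/(1-\epsilon(1-q))$. For $\epsilon\le1/2$ we have $\epsilon\le\epsilon'\le2\epsilon$, and therefore
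\begin{equation}\label{eq-test}
\beta q(1-q)\epsilon\le q^+-q\le\epsilon,\qquad
\frac{o(q^+)}{o(q)}=\frac{1+\beta(1-q)\epsilon'}{1-\beta q\epsilon'}\ge1+\beta\epsilon .
\end{equation}

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop-two}}
\smallskip

Write $\Phi=\Phi_\alpha$. The averages $(\alpha+\dots+\alpha^{n-1})/(n-1)$ decrease to $0$, so the ratios $c_n/c_{n-1}$ decrease to $1$. Hence the series has radius of convergence $1$, and $\Phi$ is increasing and convex on $[0,1)$. With $c_0=0$, the definition of $c_n$ gives $\beta(nc_n-(n-1)c_{n-1})=(1-\alpha^n)c_n$ for all $n\ge1$. Equivalently,
\begin{equation}\label{eq-ode}
\beta q(1-q)\Phi'(q)=\Phi(q)-\Phi(\alpha q).
\end{equation}

We will use Chebyshev's association inequality in the following form. Multiplying a system of weights by a nonnegative increasing function of the index does not raise the weighted mean of a decreasing sequence. The mean falls strictly if the weights are positive and both monotonicities are strict.

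\begin{lemma}\label{lem-phi}
For all $q\in(0,1)$ and $\nu\in[0,1]$, we have $(1-\nu)\Phi(q_\nu)\le T_\Phi(\nu)$.
\end{lemma}

\begin{proof}
Put $y=\alpha q$. Since $y+\beta<1$, the expansion
$$\Phi(y+\beta\nu)=\sum_{k\ge0}\beta^kb_k\nu^k,\qquad b_k=\sum_{n\ge k}c_n\binom nky^{n-k},$$
has radius of convergence greater than $1$.

We first show that $b_{k+1}/b_k$ is nonincreasing in $k\ge1$. The identity $\binom n{k+1}=\sum_{i=k}^{n-1}\binom ik$ gives
$$b_{k+1}=\sum_{i\ge k}c_i\binom iky^{i-k}e_i,\qquad e_i=\sum_{j\ge0}\frac{c_{i+1+j}}{c_i}\,y^j .$$
The sequence $e_i$ is decreasing because the ratios $c_n/c_{n-1}$ are. Thus $b_{k+1}/b_k$ is the mean of a decreasing sequence under the weights $c_i\binom iky^i$, $i\ge k$. Passing from $k$ to $k+1$ multiplies these weights by $(i-k)/(k+1)$, so the mean does not rise.

Let $F(\nu)=(1-\nu)\Phi(q_\nu)-T_\Phi(\nu)$. We have $F(q)=F'(q)=0$, and $F(0)=0$ by (\ref{eq-ode}). Two applications of Rolle's theorem give $\bar\nu\in(0,q)$ with $F''(\bar\nu)=0$.

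For $k\ge1$, the coefficient of $\nu^{k+1}$ in $F$ is $\beta^kb_k(\beta b_{k+1}/b_k-1)$. Hence, once a coefficient of $F''$ is negative, so are all later ones. If none is negative, then $F''(\bar\nu)=0$ forces $F''\equiv0$ and $F\equiv0$. Otherwise, let $\nu^r$ be the first power with a negative coefficient in $F''$. Every term of $F''(\nu)/\nu^r$ is nonincreasing on $(0,1]$, so $F$ is convex on $[0,\bar\nu]$ and concave on $[\bar\nu,1]$.

On the second interval, $F\le0$ because $F(q)=F'(q)=0$. On the first, $F\le0$ because it is nonpositive at both endpoints.
\end{proof}

\noindent\emph{Upper bound.} By (\ref{eq-basic}), Lemma \ref{lem-phi} and (\ref{eq-tangent}), every experiment satisfies
$$\sum_x\sigma(x|0)\Phi(q_{\nu_x})=\frac1{1-q}\sum_xm_x(1-\nu_x)\Phi(q_{\nu_x})\le\Phi(q).$$
Hence $\EE_0[\Phi(\qe)]\le\Phi(\mu_0)$ under every strategy. Markov's inequality gives $\PP_0(\qe\ge t)\le\Phi(\mu_0)/\Phi(t)$, so $V^*$ is at most the right-hand side of (\ref{eq-two}).

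\medskip
\noindent\emph{Lower bound.} Fix $\eta\in(0,\mu_0)$ and $\epsilon<\min\{1/2,1-t\}$. Repeat the $\epsilon$-test until the first round $\tau$ at which R's belief leaves $[\eta,t)$. We truncate $\tau$ at the end of the argument.

Let $M$ be the least integer with $(1+\beta\epsilon)^Mo(\eta)\ge o(t)$. By (\ref{eq-test}), any $M$ consecutive passes end the process. In state $1$ it therefore ends within $M$ rounds, with action $a$. In state $0$ we get $\EE_0[\tau]\le M(1-\epsilon)^{-M}=O(1/\epsilon)$ for fixed $\eta$.

Convexity, (\ref{eq-test}) and (\ref{eq-ode}) give $\Phi(q^+)-\Phi(q)\ge\epsilon(\Phi(q)-\Phi(\alpha q))$. So for $q<t$,
$$(1-\epsilon)\Phi(q^+)+\epsilon\Phi(\alpha q)\ge\Phi(q)-\epsilon^2\Phi(t).$$
Let $q_\tau$ be R's belief at round $\tau$. Beliefs never exceed $t+\epsilon$, so summing over rounds gives
$$\Phi(\mu_0)-\epsilon^2\Phi(t)\EE_0[\tau]\le\EE_0[\Phi(q_\tau)]\le\Phi(\eta)+\Phi(t+\epsilon)\,\PP_0(q_\tau\ge t).$$
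Letting $\epsilon\to0$ and then $\eta\to0$ shows that $\PP_0(q_\tau\ge t)$ approaches $\Phi(\mu_0)/\Phi(t)$. Stopping after at most $N\ge M$ rounds costs at most $\PP_0(\tau>N)$, which vanishes as $N\to\infty$. This proves (\ref{eq-two}).

\medskip
\noindent\emph{Remaining claims.} Since $V^*<1$, every strategy has a terminal history of positive probability at which R chooses $a'$. Appending enough tests there strictly raises the probability of $a$, so the value is not attained.

The ratio $\Phi(\mu_0)/\Phi(t)$ is the mean of the strictly decreasing sequence $(\mu_0/t)^n$ under the weights $c_nt^n$. Raising $\alpha$ within $[0,1)$ multiplies these weights by a strictly increasing function of $n$, so the ratio strictly falls. At $\alpha=0$ the right-hand side of (\ref{eq-two}) is $\mu_0/t$. \hfill\qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop-linear}}
\smallskip

For $q\in(0,1)$ define
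$$\kappa(q)=\left(\frac{o(q)}{o(\mu_0)}\right)^{\gamma-1},\qquad\lambda(q)=\kappa(q)o(q),$$
$$g(q)=\int_q^1\min\Big\{1,\frac1{\kappa(y)}\Big\}dy,\qquad h(q)=q-\lambda(q)g(q).$$
The function $g$ is convex and continuously differentiable, and it satisfies $0<g(q)\le1-q$ and $\kappa g'\ge-1$. Also, $\lambda'(q)=\gamma\lambda(q)/(q(1-q))$. Since $\gamma-1=\alpha/(1-\alpha)$, the right-hand side of (\ref{eq-linear}) equals $\mu_0+(1-\mu_0)h(\mu_0)$.

On $[\mu_0,1)$ we have $g'=-o/\lambda$. Differentiating $h/\lambda=q/\lambda-g$ then gives $(h/\lambda)'=\alpha q\,(1/\lambda)'$, and $h/\lambda\to0$ as $q\to1$. We integrate and substitute $o(y)=z\,o(q)$ to obtain
\begin{equation}\label{eq-h}
h(q)=\lambda(q)\int_q^1\alpha y\,\big(-1/\lambda\big)'(y)\,dy=\alpha\,\EE\left[\frac{qZ}{1-q+qZ}\right]\qquad(q\ge\mu_0),
\end{equation}
where $\PP(Z>z)=z^{-\gamma}$ for $z\ge1$. In particular, $h$ is concave and $h'>0$ on $[\mu_0,1)$.

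\begin{lemma}\label{lem-h}
For all $q\in(0,1)$ and $\nu\in[0,1]$, both
$$F_1(\nu)=(1-\nu)h(q_\nu)\qquad\text{and}\qquad F_2(\nu)=(1-\nu)q_\nu-\kappa(q)\nu g(q_\nu)$$
are at most $T_h(\nu)$.
\end{lemma}

\begin{proof}
\emph{Step 1: $F_2\le T_h$.} We have
\begin{equation}\label{eq-diff}
F_1(\nu)-F_2(\nu)=g(q_\nu)\big[\kappa(q)\nu-(1-\nu)\lambda(q_\nu)\big].
\end{equation}
The bracket vanishes at $\nu=q$. So does its derivative, which there equals $\kappa(q)+\lambda(q)-\lambda(q)/q$. Hence $T_h$ is also tangent to $F_2$ at $\nu=q$. By convexity of $g$,
$$F_2(\nu)\le(1-\nu)q_\nu-\kappa(q)\nu\big[g(q)+\beta g'(q)(\nu-q)\big].$$
The right-hand side is a polynomial in $\nu$ of degree at most two, with the same value and slope as $F_2$ at $q$. Its coefficient of $\nu^2$ is $-\beta(1+\kappa(q)g'(q))\le0$, so it lies below $T_h$.

\smallskip
\emph{Step 2: $F_1(\nu)\le T_h(\nu)$ when $q,\nu\le1/2$.} The function $\ln o$ is concave on $(0,1/2]$. Hence $o(q_\nu)^\gamma\ge o(q)^{\gamma-1}o(\nu)$, that is, $\lambda(q_\nu)\ge\kappa(q)o(\nu)$. This also holds at $\nu=0$. By (\ref{eq-diff}), $F_1(\nu)\le F_2(\nu)$, and Step 1 applies.

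\smallskip
\emph{Step 3: $(1-q)^{2\gamma}h'(q)$ is positive and nonincreasing on $(0,1)$.} On $[\mu_0,1)$ this follows from (\ref{eq-h}). On $(0,\mu_0)$ the function $h$ is smooth. Because $\mu_0\le1/2$, Step 2 shows there that $F_1$ lies below its tangent near $\nu=q$. Thus $F_1''(q)\le0$, which reads $(1-q)h''(q)\le2\gamma h'(q)$. This is the required monotonicity on $(0,\mu_0)$. Continuity of $h'$ at $\mu_0$ completes the step.

\smallskip
For the last two steps, define for $y<\alpha q+\beta$
$$r_q(y)=1-\gamma\,\frac{y-q}{1-q}>0,\qquad M_q(y)=h(q)+h'(q)\,\frac{y-q}{r_q(y)} .$$
Then $M_q(q)=h(q)$ and $M_q'(y)=h'(q)/r_q(y)^2$. Since $r_q(q_\nu)=(1-\nu)/(1-q)$, for $\nu<1$ the inequality $F_1(\nu)\le T_h(\nu)$ is equivalent to $h(q_\nu)\le M_q(q_\nu)$. The case $\nu=1$ follows by continuity.

\smallskip
\emph{Step 4: $q<\nu<1$.} Bernoulli's inequality gives $r_q(y)\le\big((1-y)/(1-q)\big)^\gamma$. By Step 3, for $y\in[q,q_\nu]$,
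$$h'(y)\le h'(q)\left(\frac{1-q}{1-y}\right)^{2\gamma}\le M_q'(y).$$
Integrating from $q$ to $q_\nu$ gives the claim.

\smallskip
\emph{Step 5: $\nu<q$.} If $q\le\mu_0$, Step 2 applies, so let $q>\mu_0$. For $y\in[\mu_0,q]$ we have $r_q(y)\ge1$, and concavity gives $M_q'(y)\le h'(q)\le h'(y)$. Hence $h\le M_q$ on $[\mu_0,q]$.

It remains to treat $q_\nu<\mu_0$. Since $q_\nu\ge\alpha\mu_0$, we can write $q_\nu=\alpha\mu_0+\beta\tilde\nu$ with $\tilde\nu\in[0,\mu_0)$. Step 2 at the belief $\mu_0$ gives $h(q_\nu)\le M_{\mu_0}(q_\nu)$. For $y\le\mu_0$ we have $r_q(y)\ge r_{\mu_0}(y)\ge1$, and also $h'(q)\le h'(\mu_0)$. Thus $M_q'(y)\le M_{\mu_0}'(y)$. As $M_{\mu_0}(\mu_0)=h(\mu_0)\le M_q(\mu_0)$, it follows that $M_{\mu_0}(q_\nu)\le M_q(q_\nu)$.
\end{proof}

\noindent\emph{Upper bound.} For $w_0,w_1\ge0$, let
$$\Psi(q,w_0,w_1)=\max\{w_0h(q),\ w_0q-w_1g(q)\}.$$
The first term is the maximum when $w_1\ge\lambda(q)w_0$, and the second is the maximum otherwise. Fix $q$ and an experiment, write $\lambda=\lambda(q)$, and set
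$$W(w_0,w_1)=\sum_x\Psi\big(q_{\nu_x},\,w_0\sigma(x|0),\,w_1\sigma(x|1)\big).$$
We claim that $W(w_0,w_1)\le\Psi(q,w_0,w_1)$.

The function $W$ is positively homogeneous, subadditive and nonincreasing in $w_1$. By (\ref{eq-basic}), Lemma \ref{lem-h} and (\ref{eq-tangent}),
$$W(1,\lambda)=\frac1{1-q}\sum_xm_x\max\{F_1(\nu_x),F_2(\nu_x)\}\le h(q).$$
Since $(1-\nu)q_\nu$ is concave in $\nu$,
$$W(1,0)=\frac1{1-q}\sum_xm_x(1-\nu_x)q_{\nu_x}\le q .$$
If $w_1\ge\lambda w_0$, then $W(w_0,w_1)\le w_0W(1,\lambda)\le w_0h(q)$. Otherwise,
$$W(w_0,w_1)\le\frac{w_1}\lambda\,W(1,\lambda)+\Big(w_0-\frac{w_1}\lambda\Big)W(1,0)\le w_0q-w_1g(q).$$
This proves the claim.

Now fix a strategy. At each history, let $w_\omega$ be the joint probability of state $\omega$ and that history. The payoff of S is the following sum over terminal histories:
$$\sum(w_0+w_1)\qe=\mu_0+\sum\big[w_0\qe-w_1(1-\qe)\big]\le\mu_0+\sum\Psi(\qe,w_0,w_1).$$
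The inequality uses $g(q)\le1-q$. By the claim and backward induction, the last sum is at most $\Psi(\mu_0,1-\mu_0,\mu_0)$. This equals $(1-\mu_0)h(\mu_0)$ because $\lambda(\mu_0)=o(\mu_0)$.

\medskip
\noindent\emph{Lower bound.} Run the $\epsilon$-test at most $N$ times, stopping at the first failure. In state $1$, (\ref{eq-test}) shows that $\qe\to1$ as $N\to\infty$.

In state $0$, let $n$ be the number of passes before the first failure in an unlimited sequence of tests, and put $Z_\epsilon=(1+\beta\epsilon)^n$. By (\ref{eq-test}), on the event $n<N$,
$$\qe\ge\alpha\,\frac{\mu_0Z_\epsilon}{1-\mu_0+\mu_0Z_\epsilon}.$$
As $\epsilon\to0$, the variable $\epsilon n$ converges in distribution to a unit exponential, so $Z_\epsilon$ converges in distribution to $Z$. Letting $N\to\infty$ and then $\epsilon\to0$, we conclude from (\ref{eq-h}) that $V^*\ge\mu_0+(1-\mu_0)h(\mu_0)$. \hfill\qed

\bigskip
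\noindent\textbf{Proof of Proposition \ref{prop-sure}}
\smallskip

We prove three lemmas, which are also used for Proposition \ref{prop-steer}. The first rules out states while keeping R's probability of the remaining ones small.

\begin{lemma}\label{lem-exclude}
Suppose that $D$ is $\alpha$-conservative and that R's belief agrees with $\mu_0$ on a nonempty set $B$. There is a strategy that never changes R's belief outside $B$ and that associates with each terminal history a set $U\subseteq B$ such that\\
(a) the history has probability zero in every state of $B\setminus U$, and\\
(b) $\qe(U)<C_\alpha\|\mu_0\|_{\gamma,B}$.
\end{lemma}

\begin{proof}
For $J\subseteq B$ with $|J|\ge2$, consider the experiment in which state $i\in J$ sends a uniformly random element of $J\setminus\{i\}$, confined to $J$. The signal $j$ is impossible in state $j$. After it, the Bayesian posterior is $q$ with the mass of $j$ redistributed proportionally over $J\setminus\{j\}$. Thus R multiplies the mass of each state in $J\setminus\{j\}$ by
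\begin{equation}\label{eq-factor}
1+b\,\frac{q(j)}{q(J)-q(j)}\qquad\text{for some }b\in[0,\beta].
\end{equation}
Together these states gain at most $\beta q(j)$.

Put $N=\|\mu_0\|_{\gamma,B}$ and $k=\lceil72\gamma\rceil$. For $z>0$, define
$$s(z)=\frac1k\left(\frac z{3N}\right)^{1/3},\qquad\psi(z)=z^\gamma\exp\big(-36\gamma^2s(z)\big).$$
For an integer $\ell\ge k$, say that a state of mass $z$ is at \emph{level} $\ell$ if $1/(\ell+1)<s(z)\le1/\ell$. Every state of mass at most $3N$ has a level.

The strategy starts with $U=B$. If some level $\ell$ contains at least $\ell+1$ states of $U$, let $J$ consist of $\ell+1$ of them, run the experiment above, and delete the reported state from $U$. If there is no such level, stop. This takes fewer than $|B|$ rounds, and (a) holds.

We show by induction that after every round
\begin{equation}\label{eq-inv}
\sum_{i\in U}\psi(q(i))\le N^\gamma\qquad\text{and}\qquad q(i)\le3N\ \text{ for all }i\in U .
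\end{equation}
Both statements hold initially. Consider a round at level $\ell$ that deletes a state of mass $y$. The masses in $J$ differ by a factor of at most $(1+1/\ell)^3\le2$. Hence (\ref{eq-factor}) is at most $1+2/\ell\le(1+1/\ell)^2$.

Let $z$ lie between the old and the new mass of a surviving state of $J$. Then $s(z)>1/(\ell+1)$ and $z/y\le(1+1/\ell)^5$, so
$$\ln\frac zy\le\frac5\ell\le6s(z),\qquad s(y)-s(z)\le\frac1{\ell(\ell+1)}\le\frac{s(z)}\ell .$$
Using $1-12\gamma s(z)\le e^{-12\gamma s(z)}$ and $\ell\ge6\gamma$, we get
\begin{align*}
\frac{\beta y\,\psi'(z)}{\psi(y)}&=\Big(\frac zy\Big)^{\gamma-1}e^{36\gamma^2(s(y)-s(z))}\big(1-12\gamma s(z)\big)\\
&\le\exp\Big(s(z)\Big[6\gamma+\frac{36\gamma^2}\ell-12\gamma\Big]\Big)\le1 .
\end{align*}
The survivors gain total mass at most $\beta y$, so the sum of their values of $\psi$ rises by at most $\psi(y)$. Deleting the reported state removes $\psi(y)$ from the sum. This proves the first part of (\ref{eq-inv}).

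Any new mass $z$ in $U$ is at most $3N(1+2/k)$, so $s(z)\le2/k$. The inequality $\psi(z)\le N^\gamma$ now gives
$$z\le Ne^{36\gamma s(z)}\le Ne^{72\gamma/k}\le eN<3N,$$
which is the second part.

When the strategy stops, level $\ell$ contains at most $\ell$ states of $U$, each of mass at most $3Nk^3/\ell^3$. Therefore
$$\qe(U)\le3Nk^3\sum_{\ell\ge k}\frac1{\ell^2}<\frac{3Nk^3}{k-1}\le4k^2N=C_\alpha N.\qedhere$$
\end{proof}

\begin{lemma}\label{lem-steer}
Suppose that $D$ is $\alpha$-conservative and satisfies eventual learning, and that R's belief is $q$. Fix $\nu\in\Delta(\Omega)$, and let $E$ be the set of states that maximize $\nu(\omega)/q(\omega)$. For every $\epsilon>0$, some strategy brings R's belief within $\epsilon$ of $\nu$ with probability one in each state of $E$.
\end{lemma}

\begin{proof}
Let $q_0=q$ and $q_{n+1}=D(q_n,\nu)$. In round $n+1$, send the signal ``continue'' in state $\omega$ with probability
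$$\frac{\nu(\omega)/q_n(\omega)}{\max_{\omega'}\nu(\omega')/q_n(\omega')},$$
and stop if the other signal occurs. The Bayesian posterior after ``continue'' is $\nu$, so R moves to $q_{n+1}$.

We have $q_n=\theta_nq+(1-\theta_n)\nu$ for some $\theta_n\in(0,1]$. Hence $\nu(\omega)/q_n(\omega)$ is an increasing function of $\nu(\omega)/q(\omega)$, and ``continue'' has probability one in every state of $E$. Stop as soon as $q_n$ is within $\epsilon$ of $\nu$.
\end{proof}

For the converse bounds, fix a strategy. Let $Q$ give each terminal history the product of the probabilities $m_x$ along it. This is the distribution that results from R's one-step forecasts. Let $L_\omega$ be the density of $\PP_\omega$ with respect to $Q$.

\begin{lemma}\label{lem-lik}
If $D=D_\alpha$, then $\EE_Q[\qe]=\mu_0$, and $\qe(\omega)^\gamma\ge\mu_0(\omega)^\gamma L_\omega$ for every $\omega$ at every terminal history.
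\end{lemma}

\begin{proof}
By (\ref{eq-basic}), R's belief is a martingale under $Q$. Also by (\ref{eq-basic}), each round multiplies the likelihood ratio for $\omega$ by $\rho=\nu_x(\omega)/q(\omega)$. The same round multiplies $q(\omega)$ by $\alpha+\beta\rho$, which is at least $\rho^\beta$ by the inequality of arithmetic and geometric means.
\end{proof}

We can now prove the two parts of the proposition.

\smallskip
(i) Apply Lemma \ref{lem-exclude} to the set $B$ of unfavorable states. Let $q$ be the resulting belief and let $E=U\cup(\Omega\setminus B)$. The true state is in $E$ with probability one. Since $q=\mu_0$ outside $B$ and $|\xi|\le1$,
$$\sum_{\omega\in E}q(\omega)\xi(\omega)\ge G-q(U)>0 .$$
So R strictly prefers $a$ at $\nu=q(\cdot|E)$ and at all nearby beliefs. The ratio $\nu/q$ is maximal on $E$, and Lemma \ref{lem-steer} completes the strategy. There are finitely many histories, so the total number of rounds is bounded.

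\smallskip
(ii) Put $X=\sum_{\omega\notin B}\qe(\omega)\xi(\omega)\in[0,1]$. At a terminal history where R chooses $a$, we have $\sum_{\omega\in B}\qe(\omega)|\xi(\omega)|\le X$. By Lemma \ref{lem-lik}, at such a history
$$\sum_{\omega\in B}\big(\mu_0(\omega)|\xi(\omega)|\big)^\gamma L_\omega\le\sum_{\omega\in B}\big(\qe(\omega)|\xi(\omega)|\big)^\gamma\le X^\gamma\le X .$$
Integrate over these histories with respect to $Q$, and use $\EE_Q[X]=G$. \hfill\qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop-steer}}
\smallskip

(i) We may assume that $nC_\alpha\|\mu_0\|_\gamma<\underline m$, since otherwise the bound is trivial. Apply Lemma \ref{lem-exclude} to the cells one after another. Every cell keeps its prior mass. Let $U$ be the union of the resulting sets and let $\Lambda$ be its mass. The true state lies in $U$ with probability one, and $\Lambda<nC_\alpha\|\mu_0\|_\gamma<\underline m$.

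Next run the fully revealing experiment on $U$, confined to $U$. With probability one it reports the true state $\omega$. Let $q$ be R's belief after this round. Then $q(U)=\Lambda$, and $q(B\setminus U)\ge\underline m-\Lambda>0$ for each cell $B$ with $\pi_\omega(B)>0$. Define
$$\nu(i)=\frac{q(i)}{\underline m}\times
\begin{cases}
1&\text{if }i\in U,\\[1mm]
\dfrac{(\underline m-\Lambda)\,\pi_\omega(B)}{q(B\setminus U)}&\text{if }i\in B\setminus U\text{ for a cell }B\text{ with }\pi_\omega(B)>0,\\[3mm]
0&\text{otherwise.}
\end{cases}$$
This is a probability distribution, and $\nu/q$ is maximal on $U$. On $\mathcal P$ it induces a mixture that puts weight $1-\Lambda/\underline m$ on $\pi_\omega$. Hence
$$d(\nu,\pi_\omega)\le\Lambda/\underline m<nC_\alpha\|\mu_0\|_\gamma/\underline m .$$
Lemma \ref{lem-steer}, with $\epsilon$ small enough, completes the strategy.

\smallskip
(ii) By the triangle inequality, some cell $B$ has $N:=\|\mu_0\|_{\gamma,B}\ge\|\mu_0\|_\gamma/n$. For $\omega\in B$, let $p_\omega=\mu_0(\omega)^\gamma/N^\gamma$. These weights sum to one, so $\bar L=\sum_{\omega\in B}p_\omega L_\omega$ has mean one under $Q$. Lemma \ref{lem-lik} gives
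$$\qe(B)\ge\Big(\sum_{\omega\in B}\qe(\omega)^\gamma\Big)^\beta\ge N\bar L^\beta .$$
For $\omega\in B$ we have $\pi_\omega(B)=0$, so $d(\qe,\pi_\omega)\ge\qe(B)$. By Jensen's inequality,
$$\sum_{\omega\in B}p_\omega\,\EE_\omega\big[d(\qe,\pi_\omega)\big]\ge N\,\EE_Q\big[\bar L^{1+\beta}\big]\ge N .$$
At least one of the averaged expectations is therefore at least $N$. \hfill\qed

\bigskip
\noindent\textbf{Proof of Corollary \ref{cor-fb}}
\smallskip

Let $\bar v(\omega)=\max_{a\in Y}v(\omega,a)$, which is continuous. R's action always lies in $Y$, so the $j$th value is at most $\int\bar v\,d\mu_0^j$. This converges to $\int\bar v\,d\mu$.

For the lower bound, fix $\epsilon>0$. Choose distinct points $y_1,\dots,y_r$ in the support of $\mu$ whose convex hull is $\epsilon$-dense in $Y$. Surround them by disjoint open balls of radius at most $\epsilon$. By weak convergence there is $\underline m>0$ such that, for large $j$, each ball has $\mu_0^j$-probability at least $\underline m$.

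Partition the states according to these balls and their complement. For each $\omega$, choose a distribution $\pi_\omega$ on the balls such that the corresponding average of $y_1,\dots,y_r$ is within $\epsilon$ of a maximizer of $v(\omega,\cdot)$ on $Y$. By Proposition \ref{prop-steer}(i), S can ensure that R's action is within
$$2\epsilon+\operatorname{diam}(Y)\,\frac{(r+1)C_\alpha}{\underline m}\,\|\mu_0^j\|_\gamma$$
of that maximizer in every state. The norm tends to zero because the largest atom does. Letting $j\to\infty$ and then $\epsilon\to0$, uniform continuity of $v$ gives the result. \hfill\qed

\end{document}
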